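# THE SAMPLE COMPLEXITY OF SAFE TUNING FOR LINEAR CONTROL SYSTEMS VIA STABILITY MARGINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Safe Bayesian optimization tunes controllers from scalar cost measurements, and additive kernels have been proposed to scale it to many coupled loops. Its guarantees start from a kernel and a norm bound, so they do not say how hard the control problem itself is. We study that question for unknown linear plants of any order, with $d$ gains and with energy costs and constraints measured in Gaussian noise. We assume a strictly safe initial controller. We also assume that every safe controller stays stable, with bounded energies, under simultaneous gain and phase perturbations of size $\phi<\pi/2$. The goal is to come within a small $\epsilon$ of the best controller reachable by a path with safety slack $\epsilon$ and length at most $\ln R$ in log-gains, where $\ln R\ge\phi$. Let $K=R^{\pi/(2\phi)}\ln(1/\epsilon)$. For large $d$ and $K\le d$, we prove that the minimax number of trials is $\exp\Theta(K\ln(2+d/K))$. For $K>d$ it is at least exponential in $d$. Cascades of PI loops are much easier: the margin forces interactions between distant loops to decay exponentially, and $\Theta(d^2)$ trials are necessary and sufficient when the other parameters are fixed.

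## 1 INTRODUCTION

Motor drives, quadrotors and gantries contain several interacting feedback loops. A common way to tune them is to run a trial, summarize it by a few costs, and choose the next gains from those numbers. Trials are slow, and a poor choice can destabilize the machine. The basic question is how the number of safe trials grows with the number $d$ of gains.

SAFECTRLBO (Anonymous, 2024) approaches this question for cascaded proportional-integral (PI) controllers. It models the costs by a Gaussian process (GP) whose kernel sums the additive kernels of all interaction orders. Its exploration bound, of order $(\beta\sqrt d/\epsilon)^d$ for a confidence multiplier $\beta$, is exponential in $d$, and it leaves open which orders to keep in larger systems. Behind both issues is a question about feedback: how much additive structure do closed-loop costs have, and is it enough for efficient tuning?

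We answer this for linear plants and energy costs. The answer depends on the stability margin, on how far the gains must move, and on how the loops are wired.

**Related work.** SAFEOPT (Sui et al., 2015), applied to controllers by Berkenkamp et al. (2016), assumes a bounded norm in a reproducing kernel Hilbert space (RKHS). Under that assumption, Prajapat et al. (2024) bound the cost of safe exploration through the information gain, with no dependence on a discretization. Additive GPs (Duvenaud et al., 2011; Kandasamy et al., 2015) have small information gain if a low-order decomposition is assumed. Fiedler et al. (2024) point out that norm bounds are rarely available in practice, and base safety on Lipschitz bounds. Stenger et al. (2026) review the area.

Policy optimization uses the plant structure directly. It is globally efficient for the linear quadratic regulator (Fazel et al., 2018), while general guarantees for output feedback concern stationary points (Fatkhullin & Polyak, 2021). To our knowledge, matching bounds were not known for tuning many structured gains, on plants of unrestricted order, against a non-local benchmark.

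Our proofs borrow several ideas. Conformal maps entered gain and phase margin problems with Khargonekar & Tannenbaum (1985). Continuing a Taylor series through a logarithmic map is part of the interpolation method of Barvinok (2016). The factor $\pi/2$ in our exponent is the rate at which analytic continuation loses digits along a strip (Trefethen, 2020). Hiding a direction behind a high power of a correlation is standard for polynomial bandits (Huang et al., 2021). That absence of zeros implies decay of correlations is familiar in statistical physics (Dobrushin & Shlosman, 1987).

**Our contributions.** Under the assumptions of Section 2, with $K=R^{\pi/(2\phi)}\ln(1/\epsilon)$, we prove the following.

1) A non-adaptive algorithm that fits an additive model of order $O(K)$ needs $(2+d/K)^{O(K)}$ trials, all of them safe. This holds for any plant order and any coupling.

2) For large $d$ and $K\le d$, every algorithm needs $(2+d/K)^{\Omega(K)}$ trials, even if it is adaptive and may run unsafe trials. For $K>d$ it needs exponentially many. The hard instances are finite-dimensional feedback systems.

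3) In a PI cascade, the margin alone makes the costs nearly additive over short windows of neighboring loops. With the other parameters fixed, the minimax number of trials is $\Theta(d^2)$, and it is attained in polynomial time.

## 2 PROBLEM STATEMENT

Write the gains as $a_i=a_{0,i}e^{x_i}$, so that $x=0$ is the initial controller. The domain is $\mathcal A=[-\ell,\ell]^d$ with $\ell=\ln R$. Let $z$ be the unit delay. Pulling the gain changes out of the initial closed loop (Zhou et al., 1996) gives

$$v=Mp+b,\qquad p=\Delta(x)v,\qquad y_j=H_jp+o_j,\qquad \Delta(x)=\operatorname{diag}(e^{x_i}-1). \tag{1}$$

The entries of $M,b,H_j,o_j$ are unknown real rational functions of $z$, of any degree, with no poles in $|z|\le1$. We call these data the *plant*. The vector signals $y_0,\dots,y_m$ are monitored.

A point $x\in\mathbb C^d$ is *stable* if $\det(I-M(z)\Delta(x))\ne0$ for all $|z|\le1$. On the open set of stable points, the *energies*

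$$E_j(x)=\sum_{t\ge0}y_{j,t}(x)^\top y_{j,t}(x)$$

are holomorphic, and $|E_j|\le\|y_j\|_2^2$. Examples are the integral square error and the energy of the control transient.

The objective is to minimize $E_0$. A real $x$ is *safe* if it is stable and $E_j(x)\le h_j$ for $j=1,\dots,m$, where the thresholds $h_j$ are known. A trial at a stable $x\in\mathcal A$ returns each $E_j(x)$ with independent $\mathcal N(0,\sigma^2)$ noise.

A real $x$ has *margin* $\phi$ if, for every $\zeta\in\mathbb C^d$ with $\|\zeta\|_\infty\le\phi$, the point $x+\zeta$ is stable and $\|y_j(x+\zeta)\|_2\le1$ for all $j$. Real parts of $\zeta$ are gain errors and imaginary parts are phase errors. This is a multiloop disk margin (Seiler et al., 2020) in logarithmic coordinates, together with a bound on the energies that fixes their units.

We make two assumptions, with known $\phi\in(0,\pi/2)$ and $0<\eta\le\min_jh_j$.

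- **(A1)** $E_j(0)\le h_j-\eta$ for $j=1,\dots,m$.
- **(A2)** Every safe point of $\mathcal A$ has margin $\phi$.

For example, a passive loop has $\|I+2M\|_\infty\le1$, and

$$I-M\Delta=\big[I-(I+2M)\operatorname{diag}(\tanh(x_i/2))\big](I+\Delta/2).$$

Since $|\tanh(x_i/2)|<1$ when $|\operatorname{Im}x_i|<\pi/2$, such a loop satisfies (A2) for any $\phi<\pi/2$ once the outputs are rescaled.

A *PI cascade* has $n$ loops, numbered from the outside, and $d=2n$ positive gains:

$$u^i=\Pi_i\,(u^{i-1}-y^i),\qquad y^i=P_iu^n+w^i,\qquad \Pi_i=k_{P,i}+\frac{k_{I,i}}{1-z}. \tag{2}$$

Here $u^0$ is the reference, $u^n$ drives the actuator, and the $w^i$ are disturbances. Each monitored signal has the form $P_*u^n+w^*$. The responses $P_i,P_*$ and the external signals are arbitrary real rational functions that do not depend on the gains. We place each integral gain before its integrator and require the resulting data in (1) to be a plant as defined above.

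Throughout, $c,C,\epsilon_0,d_0$ are positive constants that depend only on $\phi$ and $\eta$. We assume $\ell\ge\phi$, $0<\delta\le1/4$ and $0<\epsilon\le\epsilon_0\le\min\{\eta,e^{-12}\}$.

## 3 FROM MARGINS TO ADDITIVE KERNELS

Safe Bayesian optimization usually assumes Lipschitz continuity and a bounded RKHS norm. A margin supplies local versions of both. Write $E$ for any of the energies.

If $x$ has margin $\phi$ and $\|x'-x\|_\infty\le\phi$, then $x'$ is stable. The Schwarz lemma on the complex line through $x$ and $x'$ gives

$$|E(x')-E(x)|\le2\|x'-x\|_\infty/\phi. \tag{3}$$

Next, expand $E(x)=\sum_\alpha E_\alpha x^\alpha$ at the initial controller. Parseval's identity on the torus $|x_i|=\phi$ gives

$$\sum_\alpha|E_\alpha|^2\phi^{2|\alpha|}\le1. \tag{4}$$

The left side is the squared RKHS norm of $E$ on $(-\phi,\phi)^d$ for the kernel $\prod_i(1+k_i)$, with base kernels $k_i=x_ix_i'/(\phi^2-x_ix_i')$. This kernel is one plus the sum of the additive kernels of all orders. So the form of kernel used in SAFECTRLBO follows from robustness, with a different base kernel. It remains to find how many orders matter away from the initial controller.

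## 4 MARGINTUNE

### 4.1 FITTING AN ADDITIVE MODEL

Choose a radius $r\le\min\{\eta/2,1/3\}$ and a finite, downward closed set $\mathcal I$ of multi-indices. Each trial uses $x_i=r\phi\cos\vartheta_i$, with independent uniform angles $\vartheta_i$. By (A1) and (3), every such trial is safe. This uses only the margin of the initial controller.

Let $T_\beta(x)=\prod_iT_{\beta_i}(x_i/(r\phi))$ be a product of Chebyshev polynomials. For $\beta\in\mathcal I$, average $2^{|\operatorname{supp}\beta|}T_\beta(x)$ times the measured energy over the trials. Clip the average to $[-2^{|\beta|},2^{|\beta|}]$ and call it $\hat e_\beta$. The fitted model is

$$\hat E=\sum_{\beta\in\mathcal I}\hat e_\beta T_\beta.$$

It is additive, of order at most $\max_{\beta\in\mathcal I}|\beta|$. Lemma A.2 combines several such fits to obtain high confidence.

### 4.2 PREDICTION ALONG PATHS

A *path* is a map $\gamma:[0,\ell]\to\mathbb R^d$ with $\gamma(0)=0$ whose coordinates are 1-Lipschitz. Thus paths have length at most $\ell$ in the maximum norm and stay in $\mathcal A$.

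To predict an energy at $\gamma(\lambda)$, extend each $\gamma_i$ from $[0,\lambda]$ to $\mathbb R$ by repeatedly reflecting its graph through its endpoints. On the strip $|\operatorname{Im}w|<\phi$, let $\Gamma_i$ be the holomorphic function with $\Gamma_i(0)=0$ whose real part is the Poisson extension of the boundary values $\gamma_i(\operatorname{Re}w)$. If $\lambda=0$, take $\Gamma_i=0$. Set

$$\theta=e^{-\pi\lambda/(2\phi)},\qquad q=\frac{1-\theta}{1-\theta/2},\qquad \psi(\xi)=-\frac{2\phi}{\pi}\log\big(1-(1-\theta/2)\xi\big),$$

and $W=\lceil2R^{\pi/(2\phi)}\ln(8/\epsilon)\rceil$. The prediction from a model $F$ is

$$\mathcal L_{\gamma,\lambda}F=\sum_{k=0}^{W-1}\big(q^k-q^{2W-k}\big)\,[\xi^k]\,F(\Gamma(\psi(\xi))), \tag{5}$$

where $[\xi^k]$ extracts a Taylor coefficient at zero.

**Theorem 4.1.** *Suppose that every point of $\gamma([0,\lambda])$ has margin $\phi$, and that $|\hat E-E|\le\epsilon r^W/16$ on the complex polydisc $\|x\|_\infty\le r\phi$. Then*

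$$|\mathcal L_{\gamma,\lambda}\hat E-E(\gamma(\lambda))|\le3\epsilon/16.$$

The order $W$ does not depend on the shape of the path. This gives the sharp exponent $\pi/(2\phi)$ for winding safe regions as well as convex ones. The proof is in Appendix A.1.

Algorithm 1 searches a finite family of paths. Let $\mathcal G$ be a finite set of one-dimensional paths that is $\epsilon\phi/32$-dense among all such paths in the uniform norm. Let $\Lambda\subset[0,\ell]$ be a finite grid containing both endpoints, with gaps at most $\epsilon\phi/32$. Neither set depends on $d$.

**Algorithm 1** MARGINTUNE

1. Run the trials of Section 4.1 and fit $\hat E_0,\dots,\hat E_m$.
2. Accept $\gamma\in\mathcal G^d$ if $\mathcal L_{\gamma,\lambda}\hat E_j\le h_j-\epsilon/2$ for all $\lambda\in\Lambda$ and $j\ge1$.
3. Return $\hat x=\gamma(\ell)$ for an accepted path minimizing $\mathcal L_{\gamma,\ell}\hat E_0$. If none is accepted, return $0$.

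The predictions may be computed with an error of up to $\epsilon/16$.

## 5 THEORETICAL RESULTS

We first treat arbitrary couplings and then cascades.

**Definition 5.1.** *The $\epsilon$-reachable region $\mathcal R_\epsilon$ consists of the endpoints of paths whose points are all stable and satisfy $E_j\le h_j-\epsilon$ for $j\ge1$.*

**Definition 5.2.** *An algorithm succeeds if it returns a safe $\hat x\in\mathcal A$ with $E_0(\hat x)\le\inf_{\mathcal R_\epsilon}E_0+\epsilon$. Let $N^*$ be the least number of trials with which some algorithm, possibly adaptive and randomized, runs only safe trials and succeeds with probability at least $1-\delta$ on every plant satisfying (A1) and (A2). Define $N^*_{\rm cas}$ in the same way for PI cascades satisfying (A1) and (A2).*

Recall that $K=R^{\pi/(2\phi)}\ln(1/\epsilon)$. The standing assumptions of Section 2 apply to all statements.

**Theorem 5.1.** *Algorithm 1 gives*

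$$N^*\le(1+\sigma^2)\,(2+d/K)^{CK}\,\ln\frac{m+1}{\delta}.$$

**Theorem 5.2.** *There is $c_*=c_*(\phi)>0$ such that, for every integer $1\le k\le\min\{K/12,\ c_*d\}$,*

$$N^*\ge\sigma^2\,(4c_*d/k)^k.$$

*The bound holds even for algorithms that are told that every point of $\mathcal A$ is safe.*

**Corollary 5.3.** *Fix $\phi,\eta,m,\delta$ and $\sigma=1$, and let $d\ge d_0$.*

*(a) Uniformly in $R$, $\epsilon$ and $d$, we have $\ln N^*=\Theta(K\ln(2+d/K))$ if $K\le d$, and $\ln N^*\ge cd$ if $K>d$.*

*(b) As $d\to\infty$, with $R$ and $\epsilon$ allowed to vary, $N^*=e^{o(d)}$ if and only if $K=o(d)$.*

*(c) If $R$ and $\epsilon$ are fixed, then $d^{K/30}\le N^*\le d^{30K}$ for all large $d$.*

The proofs are in Appendices A.2 and A.3. Safe tuning therefore takes polynomially many trials in $d$, but the degree grows as a power of the gain range. With a margin of $45^\circ$ and fixed accuracy, the degree is of order $R^2$, and the problem becomes exponential when $R$ reaches order $\sqrt d$. For $K\le d$, allowing adaptive or unsafe trials improves the worst case by at most a constant factor in the exponent.

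Cascades behave differently. Let $\operatorname{span}(\alpha)$ be the largest distance between two loops whose gains occur in $x^\alpha$, with $\operatorname{span}(0)=0$.

**Theorem 5.4.** *If the initial controller of a PI cascade has margin $\phi$, then every energy satisfies*

$$\sum_\alpha|E_\alpha|\,r_0^{|\alpha|}\,e^{c\operatorname{span}(\alpha)}\le C,$$

*where $r_0,c,C>0$ depend only on $\phi$.*

No sparsity or separation of time scales is assumed. The proof shows that, at each frequency, the margin leaves room for only one short group of active loops.

**Theorem 5.5.** *For PI cascades with at least two loops,*

$$c\,\sigma^2\frac{d^2}{\epsilon^2}\ \le\ N^*_{\rm cas}\ \le\ (1+\sigma^2)\,d^2\,e^{CK}\,\ln\frac{m+1}{\delta}.$$

*When all parameters other than $d$ are fixed, Algorithm 1 attains the upper bound with a number of arithmetic operations polynomial in $d$.*

For cascades, then, the accuracy and the gain range do not affect the exponent of $d$. Both theorems are proved in Appendix A.4.

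## 6 CONCLUSION

For linear plants with energy costs, a simultaneous stability margin can replace the kernel assumptions of safe Bayesian optimization. It yields an additive model of order $O(K)$, and when $K\le d$ the resulting number of trials is optimal up to a constant factor in the exponent. For PI cascades, the model needs only interactions among nearby loops, and the number of trials is quadratic in $d$.

The results have limits. The constants are large, so Algorithm 1 establishes rates and is not a practical tuner. Its search is exponential in $d$ for general couplings. Safety of the final recommendation relies on (A2). Overshoot, settling time and nonlinear plants are not covered. The lower bounds require noise and apply when only scalar costs are recorded. Their plants may have high order, and those of Theorem 5.2 have direct feedthrough. For cascades, the optimal dependence on $R$ and $\epsilon$ remains open.

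## A DETAILED PROOFS

The imaginary unit is written $\mathrm i$. Auxiliary notation is local to each subsection.

### A.1 PROOFS FOR PREDICTION ALONG PATHS

**Lemma A.1.** *For $\lambda>0$ and $|\operatorname{Im}w|<\phi$,*

$$|\Gamma_i(w)-\gamma_i(\operatorname{Re}w)|\le\phi,\qquad|\Gamma_i(w)|\le|w|,\qquad|\Gamma_i(w)-\gamma_i(\lambda)|\le|w-\lambda|.$$

*Proof.* Drop the index $i$. The extended function $\gamma$ is 1-Lipschitz. Start a planar Brownian motion at height $\mu$, and let $X_\mu$ be its horizontal displacement when it leaves the strip. This variable is symmetric, and $\mathbb EX_\mu^2=\phi^2-\mu^2$. The Poisson extension is

$$\operatorname{Re}\Gamma(\nu+\mathrm i\mu)=\mathbb E\,\gamma(\nu+X_\mu).$$

It is even in $\mu$ and 1-Lipschitz in $\nu$. By the Cauchy–Riemann equations, $\Gamma$ is real on the real axis and $|\operatorname{Im}\Gamma(\nu+\mathrm i\mu)|\le|\mu|$. Also,

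$$|\operatorname{Re}\Gamma(\nu+\mathrm i\mu)-\gamma(\nu)|\le\mathbb E|X_\mu|\le\sqrt{\phi^2-\mu^2}.$$

These two estimates give the first inequality.

By the reflection symmetries, $\operatorname{Re}\Gamma$ equals $0$ on the line $\nu=0$ and $\gamma(\lambda)$ on the line $\nu=\lambda$. The Lipschitz bound in $\nu$ and the bound on $\operatorname{Im}\Gamma$ give the other two inequalities. ∎

*Proof of Theorem 4.1.* If $\lambda=0$, the prediction is $\hat E(0)$ and the claim is immediate. Let $\lambda>0$.

We first show that $\psi$ maps the closed unit disc to points at distance less than $\phi$ from $[0,\lambda]$. Write $1-(1-\theta/2)\xi=e^{-s-\mathrm it}$ with $|t|<\pi/2$, so that $\psi(\xi)=\frac{2\phi}\pi(s+\mathrm it)$. The number $e^{-s-\mathrm it}$ is within distance $1$ of $1$ and has real part at least $\theta/2$. Hence

$$e^{-s}\le2\cos t,\qquad e^{s-\ln(1/\theta)}\le2\cos t.$$

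If $s\in[0,\ln(1/\theta)]$, the claim follows from $|t|<\pi/2$. Otherwise $s$ is within $\ln2$ of that interval and $|t|\le\pi/3$. The claim then follows from $(\ln2)^2+\pi^2/9<\pi^2/4$.

By Lemma A.1, $\Gamma(\psi(\xi))$ is therefore within $\phi$, in the maximum norm, of a point of $\gamma([0,\lambda])$. So $g=E\circ\Gamma\circ\psi=\sum_kg_k\xi^k$ is holomorphic and bounded by $1$ on the closed unit disc. Since $\psi(q)=\lambda$, we have $g(q)=E(\gamma(\lambda))$. The weights in (5) are those of a classical approximation formula for bounded holomorphic functions:

$$g(q)-\mathcal L_{\gamma,\lambda}E=q^W\sum_{k\ge0}g_kq^{|k-W|}=\frac{q^W}{2\pi}\int_0^{2\pi}g(e^{\mathrm it})e^{-\mathrm iWt}\frac{1-q^2}{|1-qe^{\mathrm it}|^2}\,dt.$$

Since $q\le1-\theta/2$, the modulus of this expression is at most $q^W\le e^{-W\theta/2}\le\epsilon/8$.

For $|\xi|\le r$ we have $\|\Gamma(\psi(\xi))\|_\infty\le|\psi(\xi)|\le r\phi$. Cauchy's estimates give

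$$|\mathcal L_{\gamma,\lambda}(\hat E-E)|\le\frac{\epsilon}{16}\sum_{k<W}r^{W-k}\le\frac\epsilon{16}.$$

Adding the two errors proves the theorem. ∎

### A.2 PROOF OF THEOREM 5.1

**Lemma A.2.** *Assume (A1) and (A2). Let $\tau=\epsilon r^W/16$ and $D\ge\max_{\beta\in\mathcal I}|\beta|$. Suppose that every energy satisfies*

$$\sum_{\alpha\notin\mathcal I}(3r\phi)^{|\alpha|}|E_\alpha|\le\tau/2. \tag{6}$$

*Then Algorithm 1 succeeds with probability at least $1-\delta$ using*

$$O\Big((1+\sigma^2)\,\big(|\mathcal I|\,6^D/\tau\big)^2\ln\frac{m+1}\delta\Big)$$

*trials, all of them safe.*

*Proof.* **Estimation.** For $F=\sum f_\beta T_\beta$, put $\|F\|_*=\sum3^{|\beta|}|f_\beta|$. The Chebyshev recurrence gives $|T_k(\xi)|\le3^k$ for complex $|\xi|\le1$. Thus $\|F\|_*$ bounds $|F|$ on the polydisc of radius $r\phi$.

Let $E_{\mathcal I}=\sum_{\beta\in\mathcal I}e_\beta T_\beta$ be the truncated Chebyshev expansion of $E$. Each power $\xi^k$ is a convex combination of $T_0,\dots,T_k$. Since $\mathcal I$ is downward closed, monomials in $\mathcal I$ contribute nothing to $E-E_{\mathcal I}$. So (6) gives $\|E-E_{\mathcal I}\|_*\le\tau/2$.

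With a batch of $N_0$ trials, the unclipped estimate of $e_\beta$ is unbiased and has variance at most $4^{|\beta|}(1+\sigma^2)/N_0$. Clipping cannot increase its error, because $|e_\beta|\le2^{|\beta|}$. Therefore

$$\mathbb E\|\hat E-E_{\mathcal I}\|_*\le|\mathcal I|\,6^D\sqrt{(1+\sigma^2)/N_0}.$$

Choose $N_0$ to make this at most $\tau/24$. A batch then has error at most $\tau/6$ with probability at least $3/4$.

Run $\lceil8\ln((m+1)/\delta)\rceil$ batches. For each energy, keep a fit that is within $\tau/3$ of more than half of the fits, or any fit if there is none. By Hoeffding's inequality, with probability at least $1-\delta$ every kept fit is within $\tau/2$ of $E_{\mathcal I}$, and hence within $\tau$ of $E$.

Work on this event. By Theorem 4.1 and (A2), every computed prediction along a safe initial part of a path has error at most $\epsilon/4$.

**Accepted paths are safe.** We use induction along $\Lambda$, starting from the safe point $0$. If an accepted path is safe up to $\lambda\in\Lambda$, then $E_j(\gamma(\lambda))\le h_j-\epsilon/4$ for $j\ge1$. By (3), it stays stable up to the next grid point, and its energies change by at most $\epsilon/16$. So it is safe up to that point.

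**Optimality.** Take $x^*\in\mathcal R_\epsilon$ and a path to it as in Definition 5.1. Some $\gamma\in\mathcal G^d$ is uniformly within $\epsilon\phi/32$ of that path. By (3), $\gamma$ is safe with slack $15\epsilon/16$, so it is accepted. Its predicted final cost is at most $E_0(x^*)+\epsilon/16+\epsilon/4$. Hence $E_0(\hat x)\le E_0(x^*)+9\epsilon/16$. ∎

*Proof of Theorem 5.1.* Take

$$r=\min\Big\{\frac\eta2,\ \frac1{25(1+d/W)}\Big\},\qquad\mathcal I=\{\alpha:|\alpha|\le4W\}.$$

There are at most $(e(1+d/k))^k$ monomials of degree at most $k$. By (4) and Cauchy–Schwarz, the left side of (6) is at most

$$\sum_{k>4W}\Big(3r\sqrt{e(1+d/W)}\Big)^k\le\sum_{k>4W}r^{k/2}\le r^{2W}.$$

This is at most $\tau/2$, since $r^W\le e^{-W}\le\epsilon^2/64$. Each of $|\mathcal I|$, $6^{4W}$ and $1/\tau$ is at most $r^{-4W}$. Finally, $2K\le W<3K$ and $\ln(1/r)\le C\ln(2+d/K)$. Lemma A.2 gives the bound. ∎

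### A.3 PROOFS OF THEOREM 5.2 AND COROLLARY 5.3

Let $S=\{w:|\operatorname{Im}w|\le\phi\}$ and $\mathcal D=\{\tanh(w/2):w\in S\}$. The set $\mathcal D$ is a lens, the intersection of two discs, with its tips $\pm1$ removed. It is convex and symmetric about both axes.

We first construct a function that is very flat at zero and can be expressed through squared moduli of Möbius functions. We then realize it as a closed-loop energy.

**Lemma A.3.** *For every integer $k\ge1$ there are a function $f:(-1,1)\to\mathbb R$, a number $f_0$, and rational functions $B_\nu(t)$ of degree at most one, indexed by $\nu\in\mathbb R$, with the following properties.*

*(a) $|f(t)|\le(2\pi|t|/\phi)^k$ and $f(\tanh(\ell/2))\ge\exp(-6kR^{-\pi/(2\phi)})$.*

*(b) For $t\in\mathcal D$, $|B_\nu(t)|^2$ is jointly continuous and at most $C_1e^{-2|\nu|}$, where $C_1\ge1$ depends only on $\phi$. For $t\in(-1,1)$,*

$$\int_{\mathbb R}|B_\nu(t)|^2\,d\nu=f_0-f(t).$$

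*(c) The poles of the $B_\nu$ are non-real. They lie on the boundary of a bounded open Jordan domain $\Omega\supset\mathcal D$ that is symmetric under conjugation.*

*Proof.* **A slightly wider strip.** Put $U(w)=w+c_0\tanh(w-\ell)$. Choose $c_0=c_0(\phi)>0$ so that, on $S$,

$$|U'-1|\le\tfrac12,\qquad|U(w)-w|\le\tfrac12\min\{\phi,\ \pi/2-\phi\}.$$

Then $|U(w)-U(w')|\ge|w-w'|/2$. The upper edge of $S$ maps to the curve $u_\nu=U(\ell+\nu+\mathrm i\phi)$, which is a graph over the real axis. Since $\operatorname{Im}\tanh(\nu+\mathrm i\phi)=\sin2\phi/(\cosh2\nu+\cos2\phi)$,

$$\phi+ce^{-2|\nu|}\le\operatorname{Im}u_\nu<\pi/2. \tag{7}$$

The set $U(S)$ is the region between this curve and its mirror image, so its interior contains $S$. Let $\Omega$ be the image of that interior under $u\mapsto\tanh(u/2)$.

**The flat function.** Let $w_0=U^{-1}(0)$. It is real, with $|w_0|\le\phi/2$. Define

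$$F(U(w))=\tanh^k\Big(\frac{\pi(w-w_0)}{4\phi}\Big)\operatorname{sech}^6(w-\ell),\qquad f(t)=F(2\operatorname{artanh}t).$$

For real $u$ we have $|F(u)|\le\min\{1,(\pi|u|/(2\phi))^k\}$. For $|t|\le1/2$ we have $|2\operatorname{artanh}t|\le4|t|$, and for $|t|>1/2$ we have $2\pi|t|/\phi>1$. This gives the first bound in (a).

Since $U(\ell)=\ell$, we have $F(\ell)=\tanh^kX$ with $X=\pi(\ell-w_0)/(4\phi)\ge\pi/8$. The second bound follows from

$$-\ln\tanh X\le\frac{2e^{-2X}}{1-e^{-4X}}\le\frac{2e^{\pi/4}}{1-e^{-\pi/2}}R^{-\pi/(2\phi)}\le6R^{-\pi/(2\phi)}.$$

**The representation.** The first factor defining $F$ has modulus at most $1$ on $S$. So $|F(U(w))|\le Ce^{-6|\operatorname{Re}w-\ell|}$, uniformly in $k$ and $\ell$. Apply the residue theorem to $F(u')/(1-e^{u-u'})$ on $U(S)$. For real $u$, the integrals over the two edges are conjugate, which gives

$$F(u)=\operatorname{Re}\int_{\mathbb R}\frac{\mathrm i}{\pi}\,\frac{F(u_\nu)\,\partial_\nu u_\nu}{1-e^{u-u_\nu}}\,d\nu.$$

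Put $\kappa_\nu=e^{2\mathrm i\operatorname{Im}u_\nu}$ and

$$A_\nu(u)=\frac{1-e^{u-\overline{u_\nu}}}{1-e^{u-u_\nu}}=\kappa_\nu+\frac{1-\kappa_\nu}{1-e^{u-u_\nu}}.$$

For real $u$ we have $|A_\nu(u)|=1$. Since $|1-\kappa_\nu|\ge2\sin\phi$, we can write

$$F(u)=\text{const}+\operatorname{Re}\int g_\nu A_\nu(u)\,d\nu,\qquad|g_\nu|\le Ce^{-6|\nu|},$$

with $g_\nu$ continuous in $\nu$. Define

$$B_\nu=\sqrt{|g_\nu|/2}\,\big(1-e^{\mathrm i\arg g_\nu}A_\nu\big).$$

For real $u$, $|B_\nu|^2=|g_\nu|-\operatorname{Re}(g_\nu A_\nu)$. This proves the identity in (b).

For $u\in S$, (7) shows that the argument of $e^{u-u_\nu}$ has modulus between $ce^{-2|\nu|}$ and $\pi$. Hence $|A_\nu(u)|\le Ce^{2|\nu|}$, which proves the bound in (b).

Finally, $e^u=(1+t)/(1-t)$. So $B_\nu$ has degree at most one in $t$, and its only possible pole is $\tanh(u_\nu/2)\in\partial\Omega$. This proves (c). ∎

A *burst* at frequency $\omega\in(0,\pi)$ is the polynomial $\sum_{t<T}\cos(\omega t)z^t$, scaled to unit energy. As $T\to\infty$, its squared modulus on the unit circle converges weakly to masses $1/2$ at $e^{\pm\mathrm i\omega}$.

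For $s\in\{\pm1\}^d$, define

$$t_s(x)=\frac1d\sum_is_i\tanh(x_i/2).$$

**Lemma A.4.** *For every $\iota>0$ and $s\in\{\pm1\}^d$, there is a plant satisfying (A1) for which every $x\in\mathcal A$ is safe, has margin $\phi$, and satisfies*

$$\Big|E_0(x)-\frac{f_0-f(t_s(x))}{2C_1}\Big|\le\iota.$$

*Proof.* Let $Q$ be the convex hull of $\{\tanh(w/2):w\in S,\ |\operatorname{Re}w|\le\ell+\phi\}$. It is a compact subset of $\mathcal D$. It contains $t_s(x+\zeta)$ whenever $x\in\mathcal A$ and $\|\zeta\|_\infty\le\phi$.

Let $\mu_0$ be the Riemann map from the unit disc onto $\{0\}\cup\{1/t:t\notin\overline\Omega\}$, with $\mu_0(0)=0$ and $\mu_0'(0)>0$. By symmetry it has real coefficients. By Carathéodory's theorem it extends to a homeomorphism of the closures. Thus $1-t\mu_0(z)$ is bounded away from zero for $t\in Q$ and $|z|\le1$. By Lemma A.3(c), for each $\nu$ there are a non-real point $z_\nu$ of the unit circle and complex numbers $\alpha_\nu,\beta_\nu$ with

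$$B_\nu(t)=\alpha_\nu+\beta_\nu\frac{t}{1-t\mu_0(z_\nu)}.$$

Let $\mu$ be a real polynomial that approximates $\mu_0$ uniformly on the closed disc. In (1), take

$$M=-\tfrac12I+\frac{\mu}{2d}\mathbf 1s^\top,\qquad b=\tfrac12\mathbf 1.$$

Put $\bar p=s^\top p/d$ and $t=t_s(x)$. The loop equations give $p_i=\tanh(x_i/2)(1+\mu\bar p)$. Therefore

$$\bar p=\frac t{1-t\mu},\qquad\det(I-M\Delta)=(1-t\mu)\prod_i\frac{1+e^{x_i}}2.$$

If $\mu$ is close enough to $\mu_0$, all the points $x+\zeta$ above are stable.

Approximate $(2C_1)^{-1}\int|B_\nu|^2d\nu$ uniformly on $Q$ by a finite Riemann sum with positive weights. Give $y_0$ one component for each node $\nu$, as follows. Choose real affine polynomials $g_0,g_1$ with $g_0(z_\nu)=\alpha_\nu$ and $g_1(z_\nu)=\beta_\nu$, which is possible because $z_\nu$ is non-real. The component is $g_0+g_1\bar p$, multiplied by a burst concentrating at $z_\nu,\overline{z_\nu}$ and by the square root of the node's weight.

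As $\mu\to\mu_0$ and the bursts lengthen, the squared norm of this component tends, uniformly on $Q$, to its weight times

$$\tfrac12\big(|B_\nu(t)|^2+|B_\nu(\bar t)|^2\big).$$

By Lemma A.3(b), sufficiently fine approximations give $\|y_0\|_2\le1$ on $Q$ and the stated accuracy for real $t$. Take $y_j=0$ for $j\ge1$. ∎

*Proof of Theorem 5.2.* Put $C_2=2\pi/\phi$, $c_*=1/(16e^{12}C_2^2)$ and $\varkappa=(C_2^2k/d)^k$. Use the plants of Lemma A.4 with $\iota\le\min\{\epsilon,\sqrt\varkappa\}$, and draw $s$ uniformly. For every $x\in\mathcal A$, the Gaussian bound on Rademacher moments gives

$$\mathbb E_sf(t_s(x))^2\le C_2^{2k}\,(2k-1)!!\,d^{-k}\le\varkappa. \tag{8}$$

Let $f^*=f(\tanh(\ell/2))$. Lemma A.3(a) gives $f^*\ge e^{-6k}$, and also $f^*\ge\sqrt\epsilon$ because $k\le K/12$. The point $\ell s$ lies in $\mathcal R_\epsilon$. For small $\epsilon_0$, success therefore implies

$$f(t_s(\hat x))\ge f^*-6C_1\epsilon\ge f^*/2. \tag{9}$$

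Let $\mathbb P_s$ be the law of an $N$-trial run on plant $s$. Let $\mathbb P_0$ be its law when all cost measurements instead have mean $f_0/(2C_1)$. Under $\mathbb P_0$, the trials and the output are independent of $s$. By (8) and Markov's inequality, (9) then has probability at most $4\varkappa e^{12k}\le1/4$.

The chain rule for relative entropy and (8) give

$$\mathbb E_s\,\mathrm{KL}(\mathbb P_0\|\mathbb P_s)\le\frac{N(2\varkappa+2\iota^2)}{2\sigma^2}\le\frac{2N\varkappa}{\sigma^2}.$$

By Pinsker's inequality, the average probability of success is at most $1/4+\sqrt{N\varkappa}/\sigma$. It must be at least $3/4$. Hence $N\ge\sigma^2/(4\varkappa)\ge\sigma^2(4c_*d/k)^k$. ∎

*Proof of Corollary 5.3.* Let $K'=\min\{K,d\}$, and choose $\epsilon_0$ and $d_0$ so that $c_*K'\ge1$. Theorem 5.2 with $k=\lfloor c_*K'\rfloor$ gives $N^*\ge(2+d/K')^{c_*K'/2}$. Together with Theorem 5.1, this proves (a), and (b) follows.

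For the lower bound in (c), use $k=\lfloor K/12\rfloor\ge K/24$. For the upper bound, the proof of Theorem 5.1 has $|\mathcal I|=O(d^{4W})$ and $1/\tau=O(d^W)$ when the other parameters are fixed. So $N^*=O(d^{10W})$, and $W<3K$. ∎

### A.4 PROOFS FOR CASCADES

Eliminating the intermediate signals from (2) shows that each monitored signal has the form

$$y=\frac1\chi\sum_{i=1}^{n+1}G_i\,\Pi_i\cdots\Pi_n,\qquad\chi=1+\sum_{i=1}^nP_i\,\Pi_i\cdots\Pi_n. \tag{10}$$

The vectors $G_i$ do not depend on the gains, and the empty product is $1$. The determinant of the loop equations is $\chi$. Hence $\det(I-M\Delta(x))$ is the ratio of $\chi$ at $x$ to $\chi$ at the initial controller.

For $\zeta\in\mathbb C^n$, write $\theta_i(\zeta)=\zeta_i+\dots+\zeta_n$, with $\theta_{n+1}=0$.

**Lemma A.5.** *Suppose that $\chi(\zeta)=\sum_{i=1}^{n+1}c_ie^{\theta_i(\zeta)}$ has $\chi(0)=1$ and no zero in $\|\zeta\|_\infty\le\varphi$. If $i^*$ maximizes $|c_i|$, then*

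$$|c_i|\le\frac2{1-e^{-\varphi/2}}\,e^{-\varphi|i-i^*|/8}.$$

*Proof.* Put $\mu=1-e^{-\varphi/2}$ and $\pi_i(\zeta)=c_ie^{\theta_i(\zeta)}/\chi(\zeta)$. Let $\|\zeta\|_\infty\le\varphi/2$. Adding $\lambda$ to $\zeta_i$ multiplies $\chi$ by

$$1+(e^\lambda-1)\sum_{i'\le i}\pi_{i'}(\zeta).$$

For $|\lambda|\le\varphi/2$, this factor cannot vanish, and $e^\lambda-1$ covers the closed disc of radius $\mu$. So each of these partial sums has modulus less than $1/\mu$. The full sum is $1$, and therefore $|\pi_i(\zeta)|<2/\mu$ for all $i$.

If $c_i\ne0$, the function $\mathsf h_i(\lambda)=\ln\big(2/(\mu|\pi_i(\lambda\mathbf 1)|)\big)$ is thus positive and harmonic on $|\lambda|<\varphi/2$. Harnack's inequality gives $|\nabla\mathsf h_i(0)|\le4\mathsf h_i(0)/\varphi$. On the other hand, $\mathsf h_i-\mathsf h_{i^*}$ equals $(i-i^*)\operatorname{Re}\lambda$ plus a constant. Hence

$$|i-i^*|\le\frac4\varphi\big(\mathsf h_i(0)+\mathsf h_{i^*}(0)\big)\le\frac8\varphi\,\mathsf h_i(0),$$

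which is the claim. ∎

*Proof of Theorem 5.4.* **The denominator.** Fix $z=e^{\mathrm i\omega}$, excluding the finitely many frequencies where a term of (10) has a pole or the initial $\chi$ vanishes. Multiply both gains of loop $i$ by $e^{\zeta_i}$. After normalization, (10) becomes

$$y(\zeta)=\frac{\sum_ig_ie^{\theta_i(\zeta)}}{\chi(\zeta)},\qquad\chi(\zeta)=\sum_ic_ie^{\theta_i(\zeta)},\qquad\sum_ic_i=1.$$

For $\|\zeta\|_\infty\le\phi$, the margin gives $\chi(\zeta)\ne0$ and $\int|y(\zeta)|^2\le1$. Integrals are with respect to $d\omega/2\pi$.

Apply Lemma A.5 with $\varphi=\phi/2$, centered at any $\zeta$ with $\|\zeta\|_\infty\le\phi/2$. It gives $\sum_i|\pi_i(\zeta)|^2\le C$. Let $i^*(\omega)$ be the first maximizer of $|c_i|$, and put $\rho_i=|i-i^*(\omega)|$ and $\kappa=\phi/64$. At $\zeta=0$ the lemma gives

$$|c_i|\le Ce^{-4\kappa\rho_i}. \tag{11}$$

**The numerator.** Let $v_i(\zeta)=g_ie^{\theta_i(\zeta)}/\chi(\zeta)$. Differentiation gives $\partial_iy=\sum_{i'\le i}(v_{i'}-\pi_{i'}y)$. With $\partial_0y=\partial_{n+1}y=0$, it follows that

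$$v_i=\partial_iy-\partial_{i-1}y+\pi_iy.$$

For $\|\zeta\|_\infty\le\phi/2$, Parseval's identity on the torus of radius $\phi/2$ about $\zeta$ gives $\int\sum_i|\partial_iy(\zeta)|^2\le4/\phi^2$. Hence $\int\sum_i|v_i(\zeta)|^2\le C$.

Take $\zeta=\pm3\kappa\mathbf 1$. By (11), $|\chi(\zeta)e^{-\theta_{i^*}(\zeta)}|\le C$, so $|g_i|e^{\pm3\kappa(i^*-i)}\le C|v_i(\zeta)|$. Combining the two signs gives

$$\int V^2\le C,\qquad\text{where }V(\omega)^2=\sum_i|g_i|^2e^{6\kappa\rho_i}. \tag{12}$$

**The Taylor coefficients.** Now let all $2n$ gains vary separately. Let $\operatorname{rad}(\alpha)$ be the largest distance from $i^*(\omega)$ to a loop occurring in $x^\alpha$, with $\operatorname{rad}(0)=0$. The norm

$$\|F\|_\omega=\sum_\alpha|F_\alpha|\,r_0^{|\alpha|}e^{\kappa\operatorname{rad}(\alpha)}$$

on power series is submultiplicative.

Since the gains are positive and $\operatorname{Re}\frac1{1-z}=\frac12$, we have

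$$\Pi_i(x)/\Pi_i(0)=1+A_i(e^{x_{P,i}}-1)+A_i'(e^{x_{I,i}}-1),\qquad|A_i|,|A_i'|\le1.$$

For $r_0\le1/10$, this ratio and its reciprocal are within $3r_0$ of $1$ in the norm $\sum|F_\alpha|r_0^{|\alpha|}$.

Dividing the numerator and denominator of $y$ by the product of these ratios over loops $i^*,\dots,n$ gives

$$y(x)=\frac{\sum_ig_iF_i(x)}{\sum_ic_iF_i(x)}.$$

Here $F_i$ is a product of $\rho_i$ ratios or reciprocals, all from loops within distance $\rho_i$ of $i^*$. If $3r_0\le\kappa$, then

$$\|F_i-1\|_\omega\le e^{\kappa\rho_i}(e^{3r_0\rho_i}-1),\qquad\|F_i\|_\omega\le e^{2\kappa\rho_i}.$$

By (11), we can choose $r_0=r_0(\phi)$ so small that $\|\sum_ic_iF_i-1\|_\omega\le1/2$. A Neumann series and Cauchy–Schwarz then give

$$\|y\|_\omega\le2\sum_i|g_i|e^{2\kappa\rho_i}\le CV(\omega).$$

For real $x$, the function $|y(x)|^2$ is the product of this series with the series of conjugate coefficients. Its norm is therefore at most $CV(\omega)^2$. Use $\operatorname{span}(\alpha)\le2\operatorname{rad}(\alpha)$, integrate over $\omega$, and apply (12). This proves the theorem with $c=\kappa/2$. ∎

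*Proof of Theorem 5.5.* **Upper bound.** Take

$$r=\min\{\eta/2,\ 1/3,\ r_0/(9\phi)\},\qquad\mathcal I=\{\alpha:|\alpha|\le D,\ \operatorname{span}(\alpha)\le D\}.$$

By Theorem 5.4, the left side of (6) is at most $Ce^{-cD}$. Since $\tau\ge e^{-CK}$, condition (6) holds for some integer $D=O(K)$. A window of $D+1$ loops has $2D+2$ gains, so $|\mathcal I|\le n2^{3D+2}$. Lemma A.2 gives the number of trials.

**Computation.** The number $\mathcal L_{\gamma,\lambda}T_\beta$ depends only on the coordinates of $\gamma$ in the support of $\beta$. It takes finitely many values, which do not depend on $d$. Group the indices $\beta$ by their outermost loop, putting $\beta=0$ in the first group. Each prediction is then a sum of $n$ bounded terms, each depending on the paths of at most $D+1$ consecutive loops.

Round each term to a multiple of $\epsilon/(16n)$, and process the loops in order by dynamic programming. The state consists of the paths of the last $D$ loops and one rounded partial sum for each pair $(j,\lambda)$. Each sum takes $O(n^2)$ values, and the number of pairs does not depend on $d$. So there are polynomially many states, and the final states determine steps 2 and 3 of Algorithm 1.

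**Lower bound.** Take $P_i=z$, zero reference, $y_0=u^n$, and $y_j=0$ for $j\ge1$. For now, let the proportional gains be zero. Let the integral gains be $a_i=\omega_ie^{x_i}$ with $\omega_i=\varrho^{\,n+1-i}$, where $\varrho\to0$. All limits below are uniform on $|\operatorname{Re}x_i|\le\ell+\phi$, $|\operatorname{Im}x_i|\le\phi$.

With $w=1-z$, the characteristic polynomial is

$$w^n\chi=w^n+z\sum_{i=1}^nw^{i-1}a_i\cdots a_n.$$

It has degree $n$. Substitute $w=\omega_i\xi$ and divide by $\omega_i^ia_{i+1}\cdots a_n$. The result converges locally uniformly to $\xi^{i-1}(\xi+e^{x_i})$. So the $n$ roots are $z=1+\omega_i(e^{x_i}+o(1))$. Because $\phi<\pi/2$, they all lie outside the closed unit disc for small $\varrho$.

Let $i<n$. The same substitution shows that, at $z=e^{\pm\mathrm i\omega_i}$, the transfer functions from the disturbances at sensors $i$ and $i+1$ to $u^n$ have limiting moduli

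$$\Big|\frac{e^{x_i}}{e^{x_i}\mp\mathrm i}\Big|\qquad\text{and}\qquad\Big|\frac1{e^{x_i}\mp\mathrm i}\Big|.$$

Both are at most $1/\cos\phi$. For real $x_i$, their squares are $(1+\tanh x_i)/2$ and $(1-\tanh x_i)/2$.

Put $A=40\epsilon/\tanh\phi$, and take $\epsilon_0$ small enough that $A\le\frac12\cos^2\phi$. Given $s\in\{\pm1\}^{n-1}$, inject a burst of frequency $\omega_i$ and energy $A/(n-1)$ at sensor $i$ if $s_i=1$, and at sensor $i+1$ otherwise. Cross terms between different frequencies vanish as the bursts lengthen.

Choose $\varrho$ small, then the bursts long, and then the initial proportional gains positive and small. By continuity, every point of $\mathcal A$ is safe with margin $\phi$, and $E_0$ is within $\epsilon/n$ of

$$\frac A{2(n-1)}\sum_{i<n}(1+s_i\tanh x_i).$$

Call coordinate $i$ wrong if $s_i\hat x_i\ge0$. The displayed function exceeds its minimum over $\mathcal A$ by at least $20\epsilon$ times the fraction of wrong coordinates. On success this fraction is at most $1/10$, so its expectation is at most $0.35$.

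Flipping one sign changes the mean of each measurement by at most $2A/(n-1)$. By Pinsker's inequality, it changes the law of an $N$-trial run by at most $\sqrt NA/(\sigma(n-1))$ in total variation. Averaging over uniform $s$, as in Assouad's lemma, the expected fraction of wrong coordinates is at least

$$\frac12\Big(1-\frac{\sqrt NA}{\sigma(n-1)}\Big).$$

Comparing the two bounds gives $N\ge0.09\,\sigma^2(n-1)^2/A^2\ge c\sigma^2d^2/\epsilon^2$. ∎
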